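# Model Errors in Control Synthesis: A Lipschitz Threshold for Robust Decidability of Switched Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal logic synthesis for a nonlinear system on a compact set becomes decidable once the algorithm may reject specifications that fail under a small disturbance. We ask whether the same holds for a small model error, that is, a fixed function added to the dynamics and known to the controller. We answer this for discrete-time Lipschitz systems with finitely many inputs and a box of initial states, allowing small margins in the labels and the sensor. Let model errors be measured in the norm of a computable concave modulus of continuity $\omega$. We show that an algorithm can always either confirm realizability or report that a nearby model has no controller if and only if $\omega(r)/r\to\infty$ as $r\to0$. Thus Hölder errors of any exponent below one give decidability, and Lipschitz errors do not. This holds for exact state feedback and for every rational bound on the measurement error. For controllers without informative measurements we prove more. On an entire Lipschitz neighbourhood of a scalar cubic system with three inputs, synthesis is undecidable for co-safe formulas and $\Sigma^1_1$-hard for linear temporal logic, and the hard instances have the same answer throughout the neighbourhood.

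**Keywords:** Nonlinear systems; control synthesis; abstraction; model uncertainty; linear temporal logic; undecidability

## 1. Introduction

Finite abstractions turn control problems for nonlinear systems into games on finite graphs [24]. Liu [18] showed that this reduction is approximately complete without any stability assumption. For a Lipschitz system on a compact set and a formula of linear temporal logic (LTL), one can either construct a controller or conclude that none tolerates a slightly larger disturbance. Related completeness theorems are now available for sampled-data, stochastic and monotone systems [19, 20, 23]. They belong to a line of work, going back to [3, 10] and still active [1, 4], that is often summarized as "robustness implies decidability".

A system can be perturbed in two different senses. A *disturbance* is chosen afresh at each step of each trajectory. A *model error* is a single function added to the dynamics, so that nearby trajectories are perturbed in nearly the same way. The second sense is the one used in the theory of structural stability. It is also the relevant one if we want to know whether undecidability is an artifact of finely tuned equations. The completeness theorem of [18] concerns the first sense, and its proof uses the disturbance to move the state onto a grid.

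The negative results known to us do not settle the second case. The simulations of Turing machines on compact sets in [16, 21] need exact dynamics, while the robust simulations in [12, 13] need an unbounded state space. Obstructions to robust simulation on compact spaces are proved in [6, 8]. The robust undecidability theorem of [15] perturbs timed trajectories and leaves the automaton fixed. Franek and Krčál [9] showed that it is undecidable whether all continuous perturbations of a given size of a piecewise linear map have a zero. There the nominal question is decidable, so an alternative of the kind offered in [18] remains available.

In this paper, we determine which moduli of continuity for the model error give decidability, for systems with finitely many inputs.

- If the errors may be rougher than Lipschitz, finite abstractions are complete. When synthesis on a sufficiently fine abstraction fails, one explicit nearby model has no controller (Theorem 2).
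- If the errors have a small Lipschitz constant, no algorithm separates specifications that are realizable for all nearby models from those that are unrealizable for the nominal one. This holds even with exact state feedback (Theorem 3).
- Without informative measurements, undecidability holds on an open set of systems, with answers that are constant on that set. The example is the bistable system $\dot x=x-x^3+u$, discretized or sampled (Theorem 4).

We know of no earlier example of the last phenomenon for smooth systems on a compact state space. In both negative results, a connected set of trajectories checks a computation. Each trajectory compares positions only modulo three, and connectedness turns these comparisons into exact ones.

Several ingredients have precedents. A dense order serves as unbounded storage in the theory of timed automata [2, 22]. The overlapping contractions and expansions used for steering are elementary forms of the blenders of [5]. The positive result uses covering relations in the sense of [25].

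Section 2 defines the problem and states the main theorem. Sections 3 and 4 prove its two directions. Section 5 treats the bistable system, and Section 6 concludes.

**Notation:** We write $|\cdot|$ for the infinity norm, $\mathbb B$ for its closed unit ball, and $\mathbb N=\{0,1,\dots\}$. A box is a product of closed intervals. For $x\in\mathbb R^n$, we write $x=(x_1,x')$ with $x'\in\mathbb R^{n-1}$, and set $|x'|=0$ if $n=1$.

## 2. Control systems and model errors

### 2.1 Synthesis problems

We consider systems and sensors of the form
$$x(t+1)=f_{u(t)}(x(t)),\qquad |\hat x(t)-x(t)|\le\rho .\tag{1}$$

**Definition 1.** An *instance* consists of:

- compact rational boxes $X_0\subseteq X\subseteq\mathbb R^n$ with nonempty interior;
- a finite input set $U$ and maps $f_u:X\to X$, given by expressions built from coordinates and rational constants using $+,\times,\min,\max$;
- a finite set $\Pi$ of propositions, each with a region $Z_\pi\subseteq\mathbb R^n$ that is a finite union of rational, possibly unbounded, boxes;
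- a rational measurement error bound $\rho\ge0$;
- an LTL formula $\varphi$ over $\Pi\cup U$ in positive normal form, that is, built from atoms and Boolean constants using $\wedge,\vee,\bigcirc,\mathcal U$ and the weak until $\mathcal W$.

The nominal labelling is $L(x)=\{\pi:x\in Z_\pi\}$. The trace of a trajectory has letters $L(x(t))\cup\{u(t)\}$. A *control strategy* maps each measurement history $\hat x(0),\dots,\hat x(t)$ to an input $u(t)$. The formula is *realizable* if some strategy makes every trace satisfy it, for all $x(0)\in X_0$ and all measurements allowed by (1). The case $\rho=0$ is exact state feedback.

Enlarging the state labels of a trace preserves satisfaction. Negated input atoms may be used freely, since exactly one input atom holds at each time. A formula without $\mathcal W$ is called *co-safe*. Input atoms are only a convenience (Remark 2).

### 2.2 Model errors

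A *modulus* is a computable, continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For $e:X\to\mathbb R^n$, let
$$\|e\|_\omega=\max\Big\{\sup_x|e(x)|,\ \sup_{x\ne y}\frac{|e(x)-e(y)|}{\omega(|x-y|)}\Big\}.$$
The ratio $\omega(r)/r$ is nonincreasing. We call $\omega$ *rough* if this ratio tends to infinity as $r\to0$. For example, $r^\alpha$ is rough for $0<\alpha<1$. We write $\mathrm{Lip}$ for the modulus $\omega(r)=r$.

**Definition 2.** A labelling $L'$ is *$\delta$-close* if, for all $x$ and $\pi$,
$$x+\delta\mathbb B\subseteq Z_\pi\ \Longrightarrow\ \pi\in L'(x)\ \Longrightarrow\ (x+\delta\mathbb B)\cap Z_\pi\neq\emptyset .$$
An *$(\omega,\delta)$-perturbation* of an instance replaces each $f_u$ by $g_u=f_u+e_u$ with $\|e_u\|_\omega\le\delta$, replaces $L$ by a $\delta$-close labelling, and replaces $\rho$ by some $\rho'\in[\rho,(1+\delta)\rho]$.

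We only consider rational $\delta>0$ with $f_u(X)+\delta\mathbb B\subseteq X$ for all $u$, so that perturbed trajectories stay in $X$. An exact sensor remains exact under perturbation. The smallest $\delta$-close labelling is the $\delta$-strengthening of [18], namely $L^\delta(x)=\{\pi:x+\delta\mathbb B\subseteq Z_\pi\}$.

### 2.3 Robust decidability

**Definition 3.** Synthesis is *robustly decidable for $(\omega,\rho)$* if an algorithm, given $\delta$ and an instance with measurement error bound $\rho$, always returns a true statement among the following:

1. $\varphi$ is realizable for the instance;
2. $\varphi$ is not realizable for some $(\omega,\delta)$-perturbation.

The following is the main result of the paper.

**Theorem 1.** *Let $\omega$ be a modulus and let $\rho\ge0$ be rational. For the instances of Definition 1, synthesis is robustly decidable for $(\omega,\rho)$ if and only if $\omega$ is rough.*

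**Remark 1.** Definition 3 is the alternative of [18, Corollary 2], with model errors in place of disturbances. Statement 2 excludes even a controller designed with full knowledge of the perturbed model. It therefore implies that no controller tolerates all disturbances of size $\delta$, with the same label and sensor margins.

We use the following standard results.

- Every LTL formula has a computable deterministic parity automaton. Finite parity games can be solved effectively, and the winner has a positional strategy [11].
- If two players alternately choose letters from finite alphabets and the winning condition is $\omega$-regular, then the winner and a finite-state winning strategy can be computed [7].
- (Poincaré–Miranda theorem [17].) A continuous map from a compact box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper one.

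## 3. Robust decidability under rough model errors

**Theorem 2.** *Let $\omega$ be rough. There is an algorithm that, given an instance and $\delta$, returns one of the following:*

1. *a number $\eta>0$ and a finite-state strategy that realizes $\varphi$ even when arbitrary disturbances of size at most $\eta$ are added to the dynamics;*
2. *an $(\omega,\delta)$-perturbation for which $\varphi$ is not realizable.*

*Proof.* Compute a rational Lipschitz bound $\Lambda$ for the maps $f_u$, and a deterministic parity automaton for $\varphi$ with state set $M$ and initial state $m_0$. Put $A=2\Lambda+3$. Since $\omega$ is rough and computable, we can find a rational $\eta>0$ such that $X$ and $X_0$ are unions of closed cells of the grid $\eta\mathbb Z^n$ and
$$A\eta\le\delta,\qquad 7A|M|\eta<\delta\,\omega(\eta),\qquad 2\eta\le\delta\rho\ \text{ if }\rho>0 .$$
Suppose that
$$|e|\le A\eta\quad\text{and}\quad e\text{ has Lipschitz constant at most }7A|M|.\tag{2}$$
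Then $|e(x)-e(y)|\le7A|M|\min(|x-y|,\eta)$. Concavity and monotonicity give $\min(r,\eta)\le\eta\,\omega(r)/\omega(\eta)$. Hence (2) implies $\|e\|_\omega\le\delta$.

We use a grid abstraction $\mathcal T$ as in [18]. Its states are the centres $q$ of the cells in $X$, and its initial states are those in $X_0$. Its transitions and labels are
$$q\xrightarrow{u}q'\iff|q'-f_u(q)|\le(\Lambda+2)\eta,\qquad L_{\mathcal T}(q)=L^\eta(q).$$
Assign to each $x\in X$ the centre $[x]$ of a cell containing it. If $|x^+-f_u(x)|\le\eta$, then $[x]\xrightarrow{u}[x^+]$. Also $L_{\mathcal T}([x])\subseteq L(x)$. So every trajectory with disturbances of size at most $\eta$ gives a path of $\mathcal T$, and it satisfies $\varphi$ if that path does.

For the converse direction, let $K_q=q+\frac\eta4\mathbb B$. If $q\xrightarrow{u}q'$, $x\in K_q$ and $p\in K_{q'}$, then
$$|p-f_u(x)|\le A\eta,\qquad L^\delta(x)\subseteq L_{\mathcal T}(q).\tag{3}$$
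The first bound follows from $\frac14+(\Lambda+2)+\frac\Lambda4\le A$, and the inclusion from $\frac54\eta\le\delta$.

*Case $\rho=0$.* Solve the parity game on the product of $\mathcal T$ and the automaton. If the controller wins from $(q_0,m_0)$ for every initial $q_0$, its strategy applied to $[x(t)]$ gives outcome 1.

Otherwise the environment has a positional strategy that wins from some such $(q_0,m_0)$. It assigns a successor $(q',m')$ to each triple $(q,m,u)$. Choose rational points $p(q,m)\in K_q$ at mutual distance at least $\eta/(2|M|)$, and define
$$e_u(x)=\sum_{q,m}\big(p(q',m')-f_u(p(q,m))\big)\max\Big\{0,\ 1-\frac{4|M|}{\eta}\,|x-p(q,m)|\Big\}.$$
At most one term is nonzero at any point. Together with (3), this shows that $e_u$ satisfies (2).

The map $g_u=f_u+e_u$ sends $p(q,m)$ to $p(q',m')$. Thus, for any inputs, the trajectory of $g$ from $p(q_0,m_0)\in X_0$ follows a play won by the environment. By (3), it violates $\varphi$ under the labelling $L^\delta$. This gives outcome 2.

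*Case $\rho>0$.* Let $\mathcal T$ emit, in state $q$, any observation $o\in\eta\mathbb Z^n$ with $|o-q|\le\rho+\eta$. The observation–input sequences all of whose consistent initial paths satisfy $\varphi$ form an $\omega$-regular set. We can therefore decide whether an observation-based strategy realizes $\varphi$ on $\mathcal T$. If so, we round $\hat x(t)$ to the nearest grid point, which is an allowed observation of $[x(t)]$, and obtain outcome 1.

Otherwise let $g_u=f_u+e$, where
$$e(x)_i=-A\eta\sin(2\pi x_i/\eta),\qquad i=1,\dots,n.$$
This error satisfies (2). Its $i$th component equals $\pm A\eta$ on the face $x_i=q_i\pm\eta/4$ of $K_q$. By (3) and the Poincaré–Miranda theorem,
$$K_{q'}\subseteq g_u(K_q)\quad\text{whenever }q\xrightarrow{u}q'.$$
By compactness, every infinite initial path $q_0u_0q_1u_1\cdots$ is therefore followed by a trajectory of $g$ with the same inputs and with $x(t)\in K_{q_t}$ for all $t$.

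An observation of $q_t$ lies within $\rho+\frac54\eta\le(1+\delta)\rho$ of $x(t)$. By (3), a strategy realizing $\varphi$ for $g$, $L^\delta$ and $(1+\delta)\rho$ would thus realize it on $\mathcal T$. There is no such strategy, which gives outcome 2. ∎

The errors in this proof are small but steep. The next section shows that no algorithm can succeed with errors of small slope.

## 4. Undecidability under Lipschitz model errors

**Theorem 3.** *From a Turing machine one can compute an instance of dimension six, with $\rho$ left arbitrary, such that:*

- *(a) if the machine halts, no trajectory of the nominal system satisfies $\varphi$;*
- *(b) if it does not halt, then for every $(\mathrm{Lip},\frac1{100})$-perturbation there is an input sequence under which all trajectories from $X_0$ satisfy $\varphi$.*

The proof needs an encoding of tilings by formulas and three lemmas. These will be used again in Section 5.

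### 4.1 Tilings as specifications

A *domino system* is a tuple $\mathcal D=(D,H,V,D_0,D_*)$, where $D$ is finite, $H,V\subseteq D^2$ and $D_0,D_*\subseteq D$. A *tiling* of a subset of $\mathbb N^2$ containing the origin is a map $d$ into $D$ such that
$$d(0,0)\in D_0,\qquad (d(i,j),d(i+1,j))\in H,\qquad (d(i,j),d(i,j+1))\in V$$
wherever these values are defined.

A *finite solution* is a tiling of a triangle $\{i+j\le r\}$ with $d(0,r)\in D_*$. A *recurrent solution* is a tiling of $\mathbb N^2$ with $d(0,j)\in D_*$ for infinitely many $j$. Existence of a recurrent solution is $\Sigma^1_1$-complete [14].

The halting problem reduces to existence of a finite solution in the usual way. Use a machine with a one-way tape that returns to cell $0$ before halting. The tile at $(i,j)$ lists the contents of cells $i-1,i,i+1$ at time $j$, including the head, with marks for the bottom row and the left border. The origin tile and $H$ enforce the initial configuration and consistent overlaps. The relation $V$ propagates the border and computes the middle entry of the upper tile. A triangle containing $(i,j+1)$ also contains $(i+1,j)$, so by induction on $j$ all middle entries in a tiled triangle are correct. Let $D_*$ consist of the tiles whose middle entry contains the halting state.

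Our formulas refer to a *signal* $w\in\{-1,0,1\}^{\mathbb N}$ and a real sequence $\xi(0),\xi(1),\dots$. A *reading* of $\xi$ assigns truth values to four propositions at each time, subject to
$$\begin{aligned}
\xi\le-\tfrac1{10}&\Rightarrow\mathsf{left}\Rightarrow\xi\le-\tfrac1{20},&\qquad \xi\ge\tfrac1{10}&\Rightarrow\mathsf{right}\Rightarrow\xi\ge\tfrac1{20},\\
\xi\ge-\tfrac32&\Rightarrow\mathsf{mid}_-\Rightarrow\xi\ge-\tfrac74,& \xi\le\tfrac32&\Rightarrow\mathsf{mid}_+\Rightarrow\xi\le\tfrac74 .
\end{aligned}\tag{4}$$

The signal is meant to list a tiling in *rows*, where row $r$ is $d(0,r),d(1,r-1),\dots,d(r,0)$. The signs of $\xi$ at the times of listing divide a family of trajectories into one cell per tile. A trajectory that lies in cells of two successive rows checks that their tiles match.

A *token* $\alpha$ consists of a tile $d_\alpha$, a residue $m_\alpha\in\mathbb Z/3$, and two Boolean flags, *first* and *last*. We require $m_\alpha=0$ if $\alpha$ is flagged first. Number the tokens $1,\dots,K$. Token number $k$ is *announced* at time $t$ if
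$$w(t)\cdots w(t+k+1)=1\,0^k\,1 .$$
Such a time is a *checkpoint*. At most one token is announced at any time.

We also write $\alpha$ for the formula "$\alpha$ is announced now". Each of the following formulas is a disjunction of tokens:

- $\mathsf{chk}$: all tokens;
- $\mathsf{first}$ and $\mathsf{last}$: tokens with the respective flag;
- $\mathsf{start}$: tokens with both flags and a tile in $D_0$;
- $\mathsf{goal}$: tokens flagged first with a tile in $D_*$;
- $\mathsf{succ}_\alpha$: tokens $\beta$ not flagged first with $m_\beta=m_\alpha+1$;
- $\mathsf{ok}_\alpha$: tokens $\beta$ that *match* $\alpha$.

Here $\beta$ matches $\alpha$ if one of the following holds:
$$\begin{aligned}&m_\beta=m_\alpha,\quad (d_\alpha,d_\beta)\in V,\quad\beta\text{ is not flagged last};\\ &m_\beta=m_\alpha+1,\quad(d_\alpha,d_\beta)\in H.\end{aligned}\tag{5}$$

The operators "at the next checkpoint" and "at every checkpoint of the next row" are
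$$\mathsf N\psi=\bigcirc\big(\neg\mathsf{chk}\ \mathcal U\ (\mathsf{chk}\wedge\psi)\big),$$
$$\mathsf{Row}(\psi)=\bigcirc\Big(\neg\mathsf{first}\ \mathcal U\ \big(\mathsf{first}\wedge((\mathsf{chk}\to\psi)\ \mathcal U\ (\mathsf{last}\wedge\psi))\big)\Big).$$
Define
$$\begin{aligned}
\mathsf{out}&=(\neg\mathsf{first}\wedge\mathsf{left})\vee(\neg\mathsf{last}\wedge\mathsf N\,\mathsf{right}),\\
\mathsf{wf}&=(\mathsf{first}\vee\mathsf{last}\vee\mathsf{right}\vee\mathsf N\,\mathsf{left})\wedge\bigwedge_{\alpha\text{ not last}}(\alpha\to\mathsf N\,\mathsf{succ}_\alpha),\\
\theta&=\bigwedge_\alpha\Big(\alpha\to\big(\mathsf{Row}(\mathsf{wf})\wedge(\mathsf{out}\vee\mathsf{Row}(\mathsf{out}\vee\mathsf{ok}_\alpha))\big)\Big),\\
\theta_-&=\mathsf{chk}\to\mathsf{Row}(\mathsf{first}\vee\mathsf{left}),\\
\theta_+&=\mathsf{chk}\to\mathsf{Row}(\mathsf{first}\vee\mathsf{right}).
\end{aligned}$$
The formula $\mathsf{out}$ says that the trajectory is outside the current cell, and $\mathsf{wf}$ says that a row is well formed and ordered. The formulas $\theta_\mp$ keep the extreme trajectories in the first and last cells. The specifications are
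$$\begin{aligned}
\Phi^{\rm fin}_{\mathcal D}&=(\neg\mathsf{chk}\,\mathcal U\,\mathsf{start})\wedge(\theta\,\mathcal U\,\mathsf{goal})\wedge\bigwedge_\pm\big(\mathsf{mid}_\pm\vee(\theta_\pm\,\mathcal U\,\mathsf{goal})\big),\\
\Phi^{\rm rec}_{\mathcal D}&=(\neg\mathsf{chk}\,\mathcal U\,\mathsf{start})\wedge\Box\Diamond\mathsf{goal}\wedge\Box\theta\wedge\bigwedge_\pm(\mathsf{mid}_\pm\vee\Box\theta_\pm).
\end{aligned}$$
Negations and premises of implications involve only the next $K+2$ signal values. They can be written as disjunctions over signal words. Both formulas are then in positive normal form, and $\Phi^{\rm fin}_{\mathcal D}$ is co-safe.

### 4.2 Soundness of the encoding

The first lemma uses no property of the dynamics other than continuity.

**Lemma 1.** *Let $\Omega$ be a connected space and let $\xi_t:\Omega\to\mathbb R$, $t\in\mathbb N$, be continuous. Suppose $\xi_0$ takes a value below $-\frac74$ and a value above $\frac74$. Fix a signal $w$. Suppose that, for each $s$ in a dense set $\Omega'\subseteq\Omega$, the signal and some reading of $(\xi_t(s))_t$ satisfy $\Phi^{\rm fin}_{\mathcal D}$. Then $\mathcal D$ has a finite solution. With $\Phi^{\rm rec}_{\mathcal D}$ in place of $\Phi^{\rm fin}_{\mathcal D}$, it has a recurrent solution, computable from $w$.*

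*Proof.* Choose $s_\pm\in\Omega'$ with $\pm\xi_0(s_\pm)>\frac74$. Let $t^*$ be the first time at which $\mathsf{goal}$ holds in the finite case, and let $t^*=\infty$ in the recurrent case. At all times before $t^*$, the formula $\theta$ holds for every $s\in\Omega'$, and $\theta_\pm$ holds for $s_\pm$.

Call consecutive checkpoints $t_0<\dots<t_k$ a *proper row* if they satisfy the following conditions. The token at $t_i$ has residue $i$, only $t_0$ is flagged first, and only $t_k$ is flagged last. Moreover, the functions $a_i=\xi_{t_i}$, $1\le i\le k$, satisfy
$$a_i(s_-)<0<a_i(s_+),\qquad a_i(s)\le0\ \Rightarrow\ a_{i+1}(s)<0\quad(s\in\Omega),\tag{6}$$
with the conventions $a_0=1$ and $a_{k+1}=-1$. The *cells* of the row are the closed sets
$$C_i=\{s:a_i(s)\ge0\ge a_{i+1}(s)\},\qquad0\le i\le k .$$
Every point $s$ lies in one cell or in two consecutive cells. Indeed, if $i$ is least with $a_{i+1}(s)\le0$, then $s\in C_i$, and by (6) the only other possibility is $C_{i+1}$. Also $s_-\in C_0$ and $s_+\in C_k$.

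The first checkpoint satisfies $\mathsf{start}$ and forms a proper row, which we call row $0$. Suppose that row $r$ is proper, has cells $C_0,\dots,C_r$, and begins before $t^*$. It also ends before $t^*$, because a finite $t^*$ is flagged first. We construct row $r+1$ in three steps.

*Step 1: the next row is proper.* By $\mathsf{Row}(\mathsf{wf})$, there is a next checkpoint flagged first, and it begins a sequence $t'_0<\dots<t'_k$ with the required flags and residues. Denote the associated functions by $a'_j$. The first part of (6) follows from $\theta_\pm$.

For $1\le j<k$, the formula $\mathsf{wf}$ and (4) give $a'_j\ge\frac1{20}$ or $a'_{j+1}\le-\frac1{20}$ on $\Omega'$. This is a closed condition, so it holds on $\Omega$. Hence the new row is proper. Denote its cells by $C'_0,\dots,C'_k$.

*Step 2: intersecting cells have matching tokens.* Suppose the token of $C'_j$ does not match that of $C_i$. By $\theta$, each $s\in\Omega'$ satisfies $\mathsf{out}$ at one of their two checkpoints. Thus
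$$a_i\le-\tfrac1{20}\quad\text{or}\quad a_{i+1}\ge\tfrac1{20}\quad\text{or}\quad a'_j\le-\tfrac1{20}\quad\text{or}\quad a'_{j+1}\ge\tfrac1{20}.$$
This closed condition again holds on all of $\Omega$, and so $C_i\cap C'_j=\emptyset$. In particular, by (5), intersecting cells have $j-i\not\equiv2\pmod3$.

*Step 3: the cells interlace.* For fixed $s$, the differences $j-i$ with $s\in C_i\cap C'_j$ form a nonempty set of consecutive integers. By Step 2, this set lies in $\{3\ell,3\ell+1\}$ for a unique integer $\ell$. The closed sets
$$\Omega_\ell=\bigcup\{C_i\cap C'_j:\ j-i\in\{3\ell,3\ell+1\}\}$$
therefore form a finite partition of $\Omega$. Since $\Omega$ is connected and $s_-\in\Omega_0$, we have $\Omega=\Omega_0$. Thus
$$C_i\cap C'_j\ne\emptyset\ \Longrightarrow\ j-i\in\{0,1\}.\tag{7}$$
The point $s_+$ lies in $C_r\cap C'_k$, and the token of $C'_k$ is flagged last. By (5) and (7), $k=r+1$.

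For $0\le m\le2r+1$, put $E_m=C_{\lfloor m/2\rfloor}\cap C'_{\lceil m/2\rceil}$. These closed sets cover $\Omega$. If a point lies in both $C_i\cap C'_j$ and $C_{i'}\cap C'_{j'}$, then (7) gives
$$|(i'+j')-(i+j)|=|(j'-i)-(j-i')|\le1 .$$
So $E_m$ and $E_{m'}$ are disjoint when $|m-m'|\ge2$. We have $s_-\in E_0$ and $s_+\in E_{2r+1}$, and an empty $E_m$ between them would disconnect $\Omega$. Hence each $C_i$ meets both $C'_i$ and $C'_{i+1}$.

Now let $d(i,r-i)$ be the $i$th tile of row $r$. Steps 2 and 3 and condition (5) give all vertical and horizontal constraints between rows $r$ and $r+1$. By construction, each checkpoint flagged first, up to and including $t^*$, begins a row. The occurrences of $\mathsf{goal}$ therefore give the required solution. ∎

### 4.3 Completeness of the encoding

Let $\tau=10^{-4}$, $U=\{-1,0,1\}$ and $X=[-2,2]\times[-1,1]^{n-1}$. Define
$$F(\xi,u)=\xi+\tau(\xi-\xi^3+u),\qquad f_u(x)=(F(x_1,u),0,\dots,0).\tag{8}$$
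The derivative $\partial_\xi F$ is at least $1-11\tau$ on $[-2,2]$ and at least $1+\frac23\tau$ on $[-\frac13,\frac13]$.

Write $x\prec y$ if $y_1-x_1>|y'-x'|$. This is a strict partial order. Put $\gamma(c)=(c,0,\dots,0)$.

**Definition 4.** A family of continuous maps $g_u:X\to X$ is *admissible* if:

- (A1) $|g_u(x)-f_u(x)|\le\tau/100$ for all $x$ and $u$;
- (A2) $x\prec y$ implies $g_u(x)\prec g_u(y)$;
- (A3) if $u=\pm1$, $x\prec y$ and $|x_1|,|y_1|\le\frac13$, then $g_u(y)_1-g_u(x)_1\ge(1+\frac\tau2)(y_1-x_1)$.

The family (8) is itself admissible.

**Lemma 2.** *Let $g$ be admissible and let $-2\le c_-<c_+\le2$. Every finite input word can be extended by a nonempty word over $\{-1,1\}$ so that, at its end, the trajectory from $\gamma(c_-)$ has first coordinate at most $-\frac14$, and the trajectory from $\gamma(c_+)$ has first coordinate at least $\frac14$.*

*Proof.* Let $c=(c_-+c_+)/2$, and let $p(t)$ be the first coordinate of the trajectory from $\gamma(c)$. After the given word, choose $u(t)=-1$ if $p(t)\ge0$ and $u(t)=1$ otherwise. This rule depends on the model but uses no measurements.

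If $p(t)\ge0$, then $p(t+1)\in[-2\tau,\ p(t)-\frac\tau2]$. This follows from (A1), the monotonicity of $F$, and the bound $\xi-\xi^3\le0.4$ on $[0,2]$. The case $p(t)<0$ is symmetric. Hence $|p(t)|\le2\tau$ from some time on.

From then on, let $\Delta(t)$ be the first coordinate of the trajectory from $\gamma(c_+)$ minus $p(t)$. It is positive by (A2). If $\Delta(t)\le0.3$, then (A3) gives $\Delta(t+1)\ge(1+\frac\tau2)\Delta(t)$.

If $\Delta(t)>0.3$, continuity gives a point of $(c,c_+)$ for which the corresponding difference equals $0.3$. Applying (A3) to its trajectory, and then (A2), gives $\Delta(t+1)\ge0.3$. So $\Delta(t)\ge0.3$ for all large $t$. The same argument applies to $c_-$, and $0.3-2\tau>\frac14$. ∎

**Lemma 3.** *Let $g$ be admissible. If $\mathcal D$ has a finite solution, there is an input sequence $w$ such that, for every $x(0)\in X$, the signal $w$ and every reading of $(x_1(t))_t$ satisfy $\Phi^{\rm fin}_{\mathcal D}$. The same holds for recurrent solutions and $\Phi^{\rm rec}_{\mathcal D}$. For the family (8) and a finite solution, one can compute a finite word $v$ such that $w=v111\cdots$ works.*

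*Proof.* For $1\le i\le r$, let $I_{r,i}$ be the closed interval with centre $\frac{i}{2(r+1)}-\frac14$ and radius $\frac1{10(r+2)^2}$. For each $r\ge0$,
$$-\tfrac14<I_{r+1,1}<I_{r,1}<I_{r+1,2}<\dots<I_{r,r}<I_{r+1,r+1}<\tfrac14,\tag{9}$$
where $I<I'$ means $\max I<\min I'$. Indeed, successive centres and end points in this list differ by at least $\frac1{2(r+1)(r+2)}$.

Let $d$ be the solution. For $r=0,1,\dots$ and $i=0,\dots,r$, announce the token with tile $d(i,r-i)$ and residue $i$. Flag it first if $i=0$ and last if $i=r$. If $i\ge1$, immediately precede the announcement by the word that Lemma 2 gives for the end points of $I_{r,i}$. In the finite case, use the input $1$ forever after the last row.

Zeros occur only inside announcements, so there are no other checkpoints. For (8), the construction uses only rational arithmetic.

Fix a trajectory $x(t)$ and a reading. Call $c\in[-2,2]$ *low* if, at some time, the trajectory from $\gamma(c)$ precedes $x(t)$ in the order $\prec$. Call it *high* if the reverse relation holds at some time. These relations persist by (A2). Hence every low number is smaller than every high number.

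Consider the checkpoint $(r,i)$ with $i\ge1$. If $\mathsf{left}$ fails there, then $x_1>-\frac1{10}$. The trajectory from $\gamma(\min I_{r,i})$ has first coordinate at most $-\frac14$, and by (A1) the other coordinates of the two trajectories differ by at most $\tau/50$. So $\min I_{r,i}$ is low. Likewise, if $\mathsf{right}$ fails, then $\max I_{r,i}$ is high. Consequently,
$$I<I'\ \Longrightarrow\ \mathsf{right}\text{ holds at the checkpoint of }I,\text{ or }\mathsf{left}\text{ holds at that of }I'.\tag{10}$$

Statement (10) gives $\mathsf{wf}$. Next suppose that $\mathsf{out}$ fails at both $(r,i)$ and $(r+1,j)$.

- If $j\ge i+2$, then $\mathsf{right}$ fails at $(r,i+1)$ and $\mathsf{left}$ fails at $(r+1,j)$.
- If $j\le i-1$, then $\mathsf{right}$ fails at $(r+1,j+1)$ and $\mathsf{left}$ fails at $(r,i)$.

Both cases contradict (9) and (10). So $j\in\{i,i+1\}$, and the tokens match because $d$ is a tiling. This proves $\theta$ throughout every row that has a successor.

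Finally, suppose $\mathsf{mid}_-$ fails at time $0$. Then $x_1(0)<-\frac32$, so $x(0)\prec\gamma(-\frac14)$ and $-\frac14$ is high. No $\min I_{r,i}$ can then be low, so $\mathsf{left}$ holds at every checkpoint with $i\ge1$. This gives $\theta_-$ in the same rows. The argument for $\theta_+$ is symmetric. The conditions on $\mathsf{start}$ and $\mathsf{goal}$ hold by construction. ∎

### 4.4 Proof of the main result

We let the system generate the signal and let the controller select a trajectory that refutes it. A model error may ruin the generator, but by Lemma 1 it cannot make a false tiling convincing.

*Proof of Theorem 3.* Let $\mathcal D$ have a finite solution exactly when the given machine halts.

*The generator.* Consider a second Turing machine whose control state displays two values, $y\in\{-1,0,1\}$ and $b\in\{0,1\}$. It first displays $(y,b)=(1,0)$ while searching for a finite solution of $\mathcal D$. If it finds one, it keeps this display while computing the word $v$ of Lemma 3 for (8) with $n=1$. It then sets $b=1$ and displays $y=v111\cdots$, one letter per step.

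Encode this machine as in [16, 21] by a vector $z\in[-1,1]^5$. The coordinates are $y$, $b$, a code for the control state, and the two half-tapes, written as expansions with odd digits in a sufficiently large base. A machine step is then a rational affine map on each of finitely many disjoint compact rational boxes. Multiply each map by a piecewise affine cutoff equal to $1$ on its box and $0$ on the others. Add the products and clip the result to $[-1,1]^5$. This gives a map $h$, of the form allowed in Definition 1, that performs one machine step. The initial configuration has a rational code $z_0$.

*The instance.* The state is $p=(\xi,z)\in X=[-2,2]^6$, and $X_0=\mathbb B$. The inputs are $\mathsf{reset}$, $\mathsf{run}$ and the sign vectors $\sigma\in\{-1,1\}^6$. With $\operatorname{clip}$ denoting truncation to $[-1.9,1.9]$, let
$$\begin{aligned}
f_\sigma(p)&=\tfrac23p+\tfrac12\sigma,\\
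f_{\mathsf{reset}}(\xi,z)&=(\operatorname{clip}(2\xi),\ z_0),\\
f_{\mathsf{run}}(\xi,z)&=\big(\operatorname{clip}(\xi+\tau b(\xi-\xi^3+y)),\ h(z)\big).
\end{aligned}$$
All images lie in $[-1.9,1.9]^6$.

For $a\in\{-1,0,1\}$, the proposition $Y_a$ has region $|y-a|\le0.4$. The proposition $\mathsf{gray}$ has region $\operatorname{dist}(y,\{-1,0,1\})\ge0.2$. Four further propositions stand for the negations of $\mathsf{left},\mathsf{right},\mathsf{mid}_-,\mathsf{mid}_+$. Their regions are, respectively,
$$\xi\ge-\tfrac3{40},\qquad\xi\le\tfrac3{40},\qquad\xi\le-\tfrac{13}8,\qquad\xi\ge\tfrac{13}8 .$$
Under any $\frac1{100}$-close labelling, negating these four propositions gives a reading in the sense of (4).

Let $\overline\Phi$ be the positive normal form of $\neg\Phi^{\rm fin}_{\mathcal D}$ in these propositions. Here "$w=a$" is replaced by $Y_a$, and its negation by $\bigvee_{a'\ne a}Y_{a'}$. The specification is
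$$\varphi=\Big(\bigvee_\sigma\sigma\Big)\ \mathcal U\ \Big(\mathsf{reset}\wedge\bigcirc\big(\Box\,\mathsf{run}\wedge(\Diamond\mathsf{gray}\vee\overline\Phi)\big)\Big).$$

*Part (a).* A trajectory satisfying $\varphi$ uses finitely many sign vectors, then $\mathsf{reset}$, and then $\mathsf{run}$ forever. After the reset, the nominal generator runs exactly, so $\mathsf{gray}$ never holds.

The coordinate $\xi$ is frozen for finitely many steps while the signal equals $1$. It then follows (8) with inputs $v111\cdots$. Clipping has no effect, since $[-1.9,1.9]$ is invariant under (8). The frozen steps add no checkpoints and change neither the initial value of $\xi$ nor its values at the checkpoints. By Lemma 3, $\Phi^{\rm fin}_{\mathcal D}$ holds. Hence $\varphi$ fails.

*Part (b).* Fix a perturbation with maps $g_u$. For $s\in\mathbb B$, let $\xi_t(s)$ and $y_t(s)$ be the corresponding coordinates of $g_{\mathsf{run}}^{\,t}(g_{\mathsf{reset}}(s))$. Let $S\subseteq\mathbb B$ be the set of points for which this trajectory satisfies $\Diamond\mathsf{gray}\vee\overline\Phi$. We claim that $S$ has nonempty interior.

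If some $y_t(s)$ has distance greater than $0.3$ from $\{-1,0,1\}$, then $\mathsf{gray}$ holds at time $t$ on a neighbourhood of $s$ in $\mathbb B$, and the claim follows.

Otherwise, since $\mathbb B$ is connected, the integer $w(t)$ nearest to $y_t(s)$ does not depend on $s$. The label $Y_a$ then holds exactly when $w(t)=a$. Each point outside $S$ thus satisfies $\Phi^{\rm fin}_{\mathcal D}$ with the same signal $w$. Moreover, $\pm\xi_0(s)\ge1.89$ when $s_1=\pm1$. As $\mathcal D$ has no finite solution, Lemma 1 shows that $\mathbb B\setminus S$ is not dense. This proves the claim.

It remains to steer $X_0$ into $S$. Given $p\in\mathbb B$, choose $\sigma$ with $\sigma_ip_i\ge0$ for all $i$. If $\sigma_i=1$, the $i$th component of $g_\sigma$ is at most $-\frac16+\frac1{100}$ on the lower $i$th face of $\mathbb B$, and at least $\frac76-\frac1{100}$ on the upper one. The case $\sigma_i=-1$ is symmetric. The Poincaré–Miranda theorem gives $p\in g_\sigma(\mathbb B)$.

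Now take $p$ in the interior of $S$. Iterating the last step gives, for every $k$, a composition $G$ of $k$ maps $g_\sigma$ with $p\in G(\mathbb B)$. Each $g_\sigma$ has Lipschitz constant less than $0.7$, so $G(\mathbb B)$ has diameter at most $2(0.7)^k$. For large $k$, it lies in $S$. These $k$ inputs, followed by $\mathsf{reset}$ and then $\mathsf{run}$ forever, realize $\varphi$. ∎

*Proof of Theorem 1.* For rough $\omega$, apply Theorem 2. Otherwise there is an integer $c\ge1$ with $\omega(r)\le cr$ for all $r$. With $\delta=1/(100c)$, every $(\omega,\delta)$-perturbation is a $(\mathrm{Lip},\frac1{100})$-perturbation.

For the instance of Theorem 3, with any $\rho$, statement 1 of Definition 3 is false if the machine halts. Statement 2 is false if it does not. An algorithm as in Definition 3 would therefore decide the halting problem. ∎

## 5. An example

In Theorem 3, only the positive answer is shown to persist under perturbation. We now show that both answers can persist, for one fixed polynomial system, if the sensor is uninformative.

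Take the system (8) with $X_0=X$, and let the input serve as the signal. Give $\mathsf{left},\mathsf{right},\mathsf{mid}_-,\mathsf{mid}_+$ the respective regions
$$x_1\le-\tfrac3{40},\qquad x_1\ge\tfrac3{40},\qquad x_1\ge-\tfrac{13}8,\qquad x_1\le\tfrac{13}8 .$$
Let $\rho\ge2$. The sensor may then report $0$ forever, so realizability means that one input sequence works for all initial states. Equivalently, one broadcast input must control a continuum of identical bistable units.

**Theorem 4.** *In this setting, take any $\frac1{40}$-close labelling, and let $g$ be of either of the following kinds:*

- *(a) $n\ge1$ and $g_u=f_u+e_u$, with $\|e_u\|_{\mathrm{Lip}}\le10^{-6}$;*
- *(b) $n=1$ and $g_u$ is the time-$\tau$ map of $\dot x=x-x^3+u+e_u(x)$, where $|e_u|\le10^{-6}$ and $e_u$ is Lipschitz with an arbitrary constant.*

*Then, for every domino system $\mathcal D$, the formula $\Phi^{\rm fin}_{\mathcal D}$ is realizable for $g$ if and only if $\mathcal D$ has a finite solution. Likewise, $\Phi^{\rm rec}_{\mathcal D}$ is realizable if and only if $\mathcal D$ has a recurrent solution.*

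*Proof.* The labelling gives a reading of the first coordinate. Necessity follows from Lemma 1 with $\Omega=X$. Sufficiency follows from Lemma 3 once we check that $g$ is admissible. Put $\delta=10^{-6}=\tau/100$.

(a) The maps preserve $X$ because $|F|\le2-5\tau$ on $[-2,2]$, and (A1) is immediate. If $x\prec y$, then $|y-x|=y_1-x_1$, so
$$g_u(y)_1-g_u(x)_1\ge(1-11\tau-\delta)|y-x|>\delta|y-x|\ge|g_u(y)'-g_u(x)'|.$$
This is (A2). Condition (A3) follows from $\frac23\tau-\delta\ge\frac\tau2$.

(b) The vector field $W(x)=x-x^3+u+e_u(x)$ points into $X$ at both ends. Uniqueness of solutions gives (A2). On $X$ we have $|W|\le8$, and $x-x^3$ has Lipschitz constant $11$. Hence
$$|g_u(x)-F(x,u)|\le\delta\tau+44\tau^2\le\tau/100,$$
which is (A1).

Let $u=\pm1$ and $|x|\le\frac13$. During one period the solution stays in $[-0.34,0.34]$. On this interval $|W|\ge0.65$, and the derivative of $x-x^3$ lies in $[0.65,1]$. Differentiating the identity $\int_x^{g_u(x)}d\zeta/W(\zeta)=\tau$ gives
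$$\frac{dg_u}{dx}=\frac{W(g_u(x))}{W(x)} .$$
Along the solution, $W$ varies by at most $8\tau+2\delta<0.001$. Thus $(g_u(x)-x)/W(x)\ge0.99\tau$, and
$$\frac{dg_u}{dx}\ge1+0.65\cdot0.99\,\tau-\frac{2\delta}{0.65}\ge1+\frac\tau2 .$$
This gives (A3). ∎

**Corollary 1.** *Let $\rho\ge2$. For every system and labelling in Theorem 4, realizability is undecidable for co-safe formulas and $\Sigma^1_1$-hard for LTL. This remains true for formulas whose answer is the same for all these systems and labellings. Moreover, one formula is realizable for all of them, but is realized by a computable strategy for none.*

*Proof.* Only the last claim needs an argument. Having a computable recurrent solution is an arithmetical property of $\mathcal D$, whereas having a recurrent solution is $\Sigma^1_1$-complete. So some $\mathcal D$ has recurrent solutions but no computable one. A computable strategy for $\Phi^{\rm rec}_{\mathcal D}$, fed the constant measurement $0$, would give a computable solution by Lemma 1. ∎

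Part (b) of Theorem 4 is consistent with Theorem 2. The sinusoidal error used there folds the interval, which the flow of a scalar Lipschitz differential equation cannot do.

**Remark 2.** Both negative results also hold with state propositions alone.

For Theorem 3, add a coordinate $m\in[-2,7]$, initially in $[-1,1]$. The sign vectors act on it as on the other coordinates, $\mathsf{reset}$ sets it to $4$, and $\mathsf{run}$ sets it to $6$. The formula
$$(m\le3)\ \mathcal U\ \big((|m-4|\le\tfrac14)\wedge\bigcirc\Box(m\ge5)\wedge(\Diamond\mathsf{gray}\vee\overline\Phi)\big)$$
enforces the same input pattern.

For Theorem 4, put $\kappa=\tau/20$. For integers $j$ with $|j\kappa|\le2$, add propositions $P_j$ with regions $|x_1-j\kappa|\le\kappa$, and use $10^{-6}$-close labellings. Then $u(t)=a$ is equivalent to the disjunction of $P_j\wedge\bigcirc P_k$ over all pairs with $|k\kappa-F(j\kappa,a)|\le\tau/4$. Indeed, rounding and (A1) contribute less than $\tau/4$ in total, while distinct inputs change $F$ by at least $\tau$.

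## 6. Conclusions and Discussions

For Lipschitz systems with finitely many inputs and a box of initial states, robustness to model errors implies decidability exactly when the modulus of the errors is rough. In that regime, if every nearby model has its own controller, then a single finite-state controller tolerates all sufficiently small disturbances. For errors of small Lipschitz constant, no algorithm gives the corresponding guarantee. The same follows for errors of small $C^k$ norm, $k\ge1$, since Theorem 3 covers them as well.

Without informative measurements, undecidability is itself stable under perturbation. Theorem 4 does not assert that a single trajectory robustly simulates a Turing machine, so it is consistent with [6, 8]. The unbounded memory lies in the different histories of a connected family of trajectories.

Two questions remain open. The first is whether both answers can be stable, as in Theorem 4, under exact state feedback. The second concerns controllers that must work for all models in a Lipschitz ball at once. Our negative results allow the controller to depend on the model and do not decide that problem.
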